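# A Sharp Respondent Threshold for Recovering the Difficulty Surface in Gaussian Process Item Response Theory on a Grid

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang and Ghosh (2025) give item difficulty an anisotropic squared-exponential Gaussian process prior and prove posterior contraction at the item locations. Their extension to the whole domain restricts the posterior to a Hölder set. We determine when that restriction can be dropped. Suppose that $J$ items form a regular grid in dimension $D\ge2$, that there are $I=J^{\gamma+o(1)}$ respondents, and that the true surface is $\nu$-Hölder. Abilities and discriminations are bounded and drawn from their prior. If $\gamma<2\nu/D$, the posterior contracts in $L^1$ over the whole domain at the item-level rate. If $\gamma>2\nu/D$, there is a fixed surface for which, along a sequence of grids, all length scales but one collapse to the order of the grid spacing or below. The posterior is then inconsistent in $L^1$ or, if the prior is conditioned on a sup-norm bound, has no polynomial rate. Half-normal priors on the amplitude and the nugget do not move this threshold. With a half-normal amplitude and no sup-norm bound, the error can grow polynomially in $J$ once $\gamma>6\nu/D$.

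**Keywords:** Item response theory · Gaussian processes · automatic relevance determination · posterior inconsistency · replicated designs

## 1 Introduction

Spatial Item Response Theory (IRT) treats item difficulty as a function of location. The `SGP-IRT` model of Huang and Ghosh (2025) gives this function a Gaussian process (GP) prior with one learned length scale per coordinate. Their main theorem concerns the administered items. We study the surface between those items, where additional respondents can make the posterior worse.

### 1.1 Motivating Example: Placing a New Item

A test developer wants the difficulty of an item that has a location but no responses. Huang and Ghosh name this task as a reason to prefer a continuous covariance to a neighbor graph. For a uniformly located new item, the relevant loss is an integral over the domain.

Their Remark 4.2 bounds such a loss, provided that the posterior is restricted to a Hölder sieve. Neither their theoretical prior nor their fitted model imposes that restriction. The question is whether the posterior needs it.

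### 1.2 Current Challenges

One line of work proves contraction for randomly rescaled squared-exponential priors. For fixed designs, the results are in the empirical norm (van der Vaart & van Zanten, 2009; Bhattacharya et al., 2014). Pati et al. (2015) obtain an integrated norm under a random design. An item pool differs because each of its $J$ locations is observed $I$ times. Teckentrup (2020) treats exact observations with estimated hyperparameters, but for Matérn kernels whose parameters stay in a compact set.

A second line documents weaknesses of Gaussian priors. These include suboptimal rates (Castillo, 2008), poor coverage (Hadji & Szabó, 2021), ill-posed length-scale estimation (Karvonen & Oates, 2023), and very fast decay of the conditional variance (Karvonen & Oates, 2026). Closest to our calculation, Loh and Lam (2000) study likelihood estimation for a correctly specified product Gaussian covariance on a lattice. Pramanick and Karvonen (2026) give lower bounds on length-scale estimates for deterministic responses. To our knowledge, none of these works shows that replication can make the hierarchical posterior inconsistent.

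The IRT likelihood adds a further obstacle. Locating the length scales requires the log marginal likelihood to accuracy $O(J)$. The usual treatment of abilities and discriminations loses a term of order $(I+J)\log(IJ)$.

### 1.3 Our Contributions

We work on a regular grid with $D\ge2$, with $I$ polynomial in $J$, and with bounded abilities and discriminations drawn from their prior.

First, we locate a threshold at $I=J^{2\nu/D}$, sharp in the exponent (Theorem 4.1). Below it, the Hölder restriction is unnecessary. Above it, the posterior can recover the item difficulties and miss the surface. For one fixed truth and a sequence of grids, it is inconsistent under the unbounded prior and has no polynomial rate under the bounded one.

Second, the same threshold holds for the difficulty prior that Huang and Ghosh fit, which learns an amplitude and a nugget. Under that prior the error can diverge, and for sufficiently many respondents it can exceed $J^{\tau}$ for any given $\tau<1/2$ (Theorem 4.2).

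Third, we bound posterior probabilities under the Bernoulli likelihood by a Gaussian calculation, losing only a factor $e^{O(J)}$ (Proposition A.4). This step needs no density condition on the prior for abilities and discriminations.

Section 2 reviews the model, Section 3 gives the construction, and Section 4 states the results. Section 5 discusses their scope. All proofs are in Appendix A.

## 2 Background

### 2.1 The Model

Responses are conditionally independent, with

$$Y_{ij}\sim\operatorname{Bernoulli}\{\sigma(\alpha_j\theta_i-\beta_j)\},\qquad \beta_j=f(\mathbf s_j)+u_j ,$$

where $\sigma$ is the logistic function and $\mathbf s_j\in\mathcal S=[0,1]^D$. The nugget terms $u_j$ are independent $\mathcal N(0,\sigma_u^2)$ variables. The surface is

$$f(\mathbf s)=\sigma_fW(A_1s_1,\dots,A_Ds_D),\qquad A_d^D\overset{\rm iid}{\sim}\operatorname{Gamma}(a_A,b_A),$$

where $W$ is a centered GP with covariance $e^{-|\mathbf s-\mathbf s'|^2/2}$. The length scales are $\ell_d=1/A_d$.

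For their theory, Huang and Ghosh set $\sigma_u=0$ and condition the joint prior on $\|f\|_\infty\le B_f$. For their data analysis, they give $\sigma_f$ and $\sigma_u$ standard half-normal priors and impose no bound.

### 2.2 The Existing Guarantee

Let $n=IJ$, and write

$$\rho_{I,J}=\{(I+J)\log n/n\}^{1/2},\qquad \|\mathbf b\|_{J,p}^p=J^{-1}\sum_j|b_j|^p .$$

For a function, $\|\cdot\|_{J,p}$ refers to its values at the items. Let $\mathcal C^\nu(\mathcal S;B)$ be the Hölder ball of order $\nu$ and radius $B$.

Theorem 4.1 of Huang and Ghosh gives contraction in $\|\cdot\|_{J,2}$ at the larger of $\rho_{I,J}$ and $n^{-\nu/(2\nu+D)}$ times a power of $\log n$. Their continuum extension assumes that the reconstruction inequality

$$\|f-f_0\|_{L^p(\mathcal S)}\le C\{\|f-f_0\|_{J,p}+J^{-\nu/D}\} \tag{2.1}$$

holds on the posterior sieve with $p=2$.

## 3 Our Construction: A Faint Wave at the Grid Frequency

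Place the $J=m^D$ items at $\{1/m,\dots,1\}^D$, and use grid units $\mathbf x=m\mathbf s$. Fix $q\in(0,1)$ and a nonzero $\chi\in C_c^\infty((0,1)^D)$ with $0\le\chi\le1$. Put $S=\lfloor\sqrt m\rfloor$ and $N=S^D$. For each of the $N$ blocks $k\in\{0,\dots,S-1\}^D$, define

$$w_k(\mathbf x)=\chi(\mathbf x/S-k)\cos\langle\boldsymbol\omega_*,\mathbf x\rangle,\qquad \boldsymbol\omega_*=\pi(q,1,\dots,1).$$

A *base surface* is a function $g$ with $g-B/2\in C_c^\infty((0,1)^D)$ and $\|g-B/2\|_\infty\le B/4$. For $I=J^{\gamma+o(1)}$ and signs $\boldsymbol\epsilon\in\{-1,1\}^N$, set

$$f_{\boldsymbol\epsilon}(\mathbf s)=g(\mathbf s)+\delta\sum_k\epsilon_kw_k(m\mathbf s),\qquad \delta=J^{-\lambda/2},\qquad \frac{2\nu}{D}<\lambda<\gamma. \tag{3.1}$$

The perturbation has Hölder norm $O(\delta m^\nu)=o(1)$. Its height nevertheless exceeds the item-level noise $I^{-1/2}$.

We describe the hyperparameters through $V=\log I$, $L=\log\delta^{-2}$, and

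$$t_d=\frac{\pi^2m^2\ell_d^2}{2},\quad v=\log\Big\{\sigma_f^2\prod_d(1+t_d)^{1/2}\Big\},\quad y=\sum_{d\ge2}t_d,\quad z=q^2t_1+y-v-L. \tag{3.2}$$

**Heuristic.** The prior variance at frequency $\pi\mathbf r$ is about $\exp(v-\sum_dt_dr_d^2)$. The log marginal likelihood therefore pays a complexity penalty of about $J/2$ times

$$H(\mathbf t,v)=\int_{[0,1]^D}\Big(V+v-\sum_dt_dr_d^2\Big)_+\,d\mathbf r .$$

Fitting the wave requires $z\le O(1)$. When $V>L$, the cheapest way to meet this requirement is to smooth only in the first direction, leaving $y=O(1)$. The other length scales are then too short to bridge the gaps between items. Appendix A makes this argument rigorous.

## 4 Theoretical Results

### Assumptions

**(B1) Design.** $D\ge2$, the items form the grid of Section 3, and $I=J^{\gamma+o(1)}$ for a fixed $\gamma>0$.

**(B2) Difficulty prior.** The prior is that of Section 2.1. The amplitude $\sigma_f$ is a positive constant or standard half-normal. The nugget scale $\sigma_u$ is zero or standard half-normal. The bound satisfies $B<B_f\le\infty$, where $B_f=\infty$ means no conditioning. All combinations are allowed.

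**(B3) Nuisance prior.** The pair $(\boldsymbol\theta,\boldsymbol\alpha)$ is a priori independent of the other parameters. Its prior is any distribution under which

$$\sum_i\theta_i=0,\qquad \sum_i\theta_i^2=I,\qquad |\theta_i|\le B_\theta,\qquad \alpha_j\in[\underline a,\overline a],$$

for fixed $B_\theta<\infty$ and $0<\underline a<\overline a<\infty$.

**(B4) Data.** The true difficulties are $\beta_j^0=f_0(\mathbf s_j)$ for a nonrandom $f_0\in\mathcal C^\nu(\mathcal S;B)$. The true pair $(\boldsymbol\theta^0,\boldsymbol\alpha^0)$ is drawn from the prior in (B3).

A point mass in (B3) covers the case of known abilities and discriminations. We write $\mathbb P$ for the joint law of the true nuisance parameters, the data, and one posterior draw. Thus $\mathbb P(\mathcal E)\to1$ means that $\Pi(\mathcal E\mid\mathbf Y)\to1$ in probability.

### The respondent threshold

**Theorem 4.1 (Sharp threshold).** *Assume (B1)–(B4).*

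*(a) If $\gamma<2\nu/D$, then for every $f_0\in\mathcal C^\nu(\mathcal S;B)$ there is a constant $M$ such that*

$$\mathbb P\big(\|f-f_0\|_{L^1(\mathcal S)}\le M\rho_{I,J}\big)\to1 .$$

*If $B_f<\infty$, the same holds in $L^2(\mathcal S)$.*

*(b) If $\gamma>2\nu/D$, there are a fixed $f_0\in\mathcal C^\nu(\mathcal S;B)$, constants $M,\kappa>0$, and a sequence of grid sizes along which, with $\mathbb P$-probability tending to one,*

$$\|\boldsymbol\beta-\boldsymbol\beta^0\|_{J,1}\le M\rho_{I,J},\qquad \max_{d\ge2}\ell_d\le M/m,$$

*and*

$$\|f-f_0\|_{L^1(\mathcal S)}\ge\begin{cases}\kappa, & B_f=\infty,\\ \exp(-M\sqrt{\log J}), & B_f<\infty.\end{cases}$$

For the bounded prior, part (a) attains the continuum rate of Huang and Ghosh without a Hölder restriction. Part (b) shows that, above the threshold, removing the restriction forfeits every polynomial rate.

### Divergence under the fitted difficulty prior

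**Theorem 4.2 (Divergence).** *Assume (B1)–(B4), with half-normal $\sigma_f$, $B_f=\infty$, and $\gamma>6\nu/D$. Let*

$$0<\tau<\min\Big\{\frac12,\ \frac14\Big(\gamma-\frac{6\nu}{D}\Big)\Big\}.$$

*There are a fixed $f_0\in\mathcal C^\nu(\mathcal S;B)$, a constant $M$, and a sequence of grid sizes along which*

$$\mathbb P\big(\|\boldsymbol\beta-\boldsymbol\beta^0\|_{J,1}\le M\rho_{I,J}\ \text{ and }\ \|f-f_0\|_{L^1(\mathcal S)}\ge J^\tau\big)\to1 .$$

**Remark 4.3.** Subsequences are used only to obtain a single truth. If $f_0$ may vary with $m$ inside the Hölder ball, the proofs give both lower bounds along all grid sizes. By averaging, both also hold for some deterministic sequence $(\boldsymbol\theta^0,\boldsymbol\alpha^0)$.

**Remark 4.4.** In Theorem 4.1(b) with no nugget, every fixed Hölder ball of any positive order has vanishing posterior probability along the subsequence. On such a ball, item-level contraction would imply a polynomial $L^1$ rate.

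## 5 Discussion

### 5.1 Implications for Psychometric Practice

The data in our examples contain enough information to recover the surface. Extending a posterior draw of $\boldsymbol\beta$ by nearest neighbors gives $L^1$ error $O(\rho_{I,J}+J^{-(\nu\wedge1)/D})$. The failure lies in the interpolation that the fitted GP performs.

Holding out responses or respondents does not test that interpolation, because the resulting predictions depend on $f$ only through $\boldsymbol\beta$. A simple check is to compare each fitted length scale with the item spacing.

### 5.2 Limitations and Future Directions

The lower bounds are asymptotic and concern constructed surfaces on a grid. They do not show that the analyses reported by Huang and Ghosh are affected. Part (a) averages over abilities and discriminations, and all results require these to be bounded.

For the bounded prior we exclude polynomial rates but do not decide $L^1$ consistency. Irregular designs and the boundary case $\gamma=2\nu/D$ also remain open.

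## References

Bhattacharya, A., Pati, D., & Dunson, D. (2014). Anisotropic function estimation using multi-bandwidth Gaussian processes. *Annals of Statistics*, 42, 352–381.

Castillo, I. (2008). Lower bounds for posterior rates with Gaussian process priors. *Electronic Journal of Statistics*, 2, 1281–1299.

Ghosal, S., & van der Vaart, A. (2007). Convergence rates of posterior distributions for noniid observations. *Annals of Statistics*, 35, 192–223.

Grenander, U., & Szegő, G. (1958). *Toeplitz forms and their applications*. University of California Press.

Hadji, A., & Szabó, B. (2021). Can we trust Bayesian uncertainty quantification from Gaussian process priors with squared exponential covariance kernel? *SIAM/ASA Journal on Uncertainty Quantification*, 9, 185–230.

Huang, M., & Ghosh, S. (2025). Spatial dependencies in item response theory: Gaussian process priors for ecological and cognitive measurement. arXiv:2507.09824.

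Ingham, A. E. (1936). Some trigonometrical inequalities with applications to the theory of series. *Mathematische Zeitschrift*, 41, 367–379.

Karvonen, T., & Oates, C. J. (2023). Maximum likelihood estimation in Gaussian process regression is ill-posed. *Journal of Machine Learning Research*, 24.

Karvonen, T., & Oates, C. J. (2026). Why not to use the Gaussian kernel. arXiv:2608.26974.

Kolmogorov, A. N., & Tikhomirov, V. M. (1961). ε-entropy and ε-capacity of sets in functional spaces. *American Mathematical Society Translations, Series 2*, 17, 277–364.

Loh, W.-L., & Lam, T.-K. (2000). Estimating structured correlation matrices in smooth Gaussian random field models. *Annals of Statistics*, 28, 880–904.

Maz'ya, V., & Schmidt, G. (1996). On approximate approximations using Gaussian kernels. *IMA Journal of Numerical Analysis*, 16, 13–29.

Pati, D., Bhattacharya, A., & Cheng, G. (2015). Optimal Bayesian estimation in random covariate design with a rescaled Gaussian process prior. *Journal of Machine Learning Research*, 16, 2837–2851.

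Pramanick, S., & Karvonen, T. (2026). Lengthscale estimation for the Gaussian kernel and deterministic response functions. arXiv:2611.13930.

Royen, T. (2014). A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East Journal of Theoretical Statistics*, 48, 139–145.

Teckentrup, A. L. (2020). Convergence of Gaussian process regression with estimated hyper-parameters and applications in Bayesian inverse problems. *SIAM/ASA Journal on Uncertainty Quantification*, 8, 1310–1337.

van der Vaart, A., & van Zanten, H. (2009). Adaptive Bayesian estimation using a Gaussian random field with inverse Gamma bandwidth. *Annals of Statistics*, 37, 2655–2675.

## Appendix A. Proofs

### Notation and standard tools

Positive constants $c,C$ may change from line to line. They may depend on the fixed quantities in (B1)–(B4) and on fixed tuning constants, but not on $m$, $\boldsymbol\epsilon$, or the base surface $g$. Statements hold for sufficiently large $m$, and how large may depend on $g$.

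We write $|\cdot|$ for the Euclidean or Frobenius norm and $|\cdot|_1$ for the $\ell^1$ norm. The full parameter is $\vartheta$, and $\mathbb Q$ is the joint law of $(\vartheta,\mathbf Y)$ when $\vartheta\sim\Pi$. Let $\Pi^{\rm raw}$ be the prior before conditioning on the sup-norm bound. Then $\Pi\le C\Pi^{\rm raw}$, and $\Pi\ge\Pi^{\rm raw}$ on subsets of $\{\|f\|_\infty\le B_f\}$.

We use five known results.

- **(T1)** Under a centered Gaussian measure, symmetric closed convex sets are positively correlated (Royen, 2014).
- **(T2)** If $f$ is centered Gaussian, $h$ lies in its reproducing kernel Hilbert space $\mathbb H$, and $U$ is symmetric, then $\Pr(f-h\in U)\ge e^{-\|h\|_{\mathbb H}^2/2}\Pr(f\in U)$. This is the Cameron–Martin inequality.
- **(T3)** If real points $x_l$ are $\Delta$-separated and $T=2\pi/\Delta$, then $\int_{-T}^T|\sum_la_le^{i\omega x_l}|^2d\omega\ge cT\sum_l|a_l|^2$, with $c$ absolute (Ingham, 1936).
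- **(T4)** A $C^k$ ball on a planar rectangle has sup-norm entropy $O(\eta^{-2/k})$ at radius $\eta$ (Kolmogorov & Tikhomirov, 1961).
- **(T5)** For $f_0\in\mathcal C^\nu(\mathcal S;B)$, the priors in (B2) satisfy $\Pi(\|f-f_0\|_\infty\le\varepsilon_n)\ge e^{-n\varepsilon_n^2}$, where $\varepsilon_n=n^{-\nu/(2\nu+D)}(\log n)^{C}$ (Huang & Ghosh, 2025, Appendix A, following van der Vaart & van Zanten, 2009).

### Change of measure and recovery at the items

The first lemma is a version of the familiar principle that very small prior mass gives small posterior mass (Ghosal & van der Vaart, 2007; Castillo, 2008). Assumption (B4) removes the nuisance parameters from its denominator.

**Lemma A.1.** *Let $U=\{I|\boldsymbol\beta-\boldsymbol\beta^0|^2\le\Lambda\}$. Every event $\mathcal E$ determined by $(\vartheta,\mathbf Y)$ satisfies*

$$\mathbb P(\mathcal E)\le e^{-3\Lambda/4}+e^{\Lambda}\,\mathbb Q(\mathcal E)/\Pi(U).$$

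*Proof.* Let $p_0$ and $p_U$ be the mass functions of $\mathbf Y$ under $\mathbb P$ and $\mathbb Q(\cdot\mid U)$. For Bernoulli mass functions with logits $x_0$ and $x$,

$$\sum p_{x_0}^2/p_x=\frac{(1+e^{2x_0-x})(1+e^x)}{(1+e^{x_0})^2}\le e^{(x-x_0)^2/4}.$$

The two mixtures $p_0$ and $p_U$ use the same nuisance law. Joint convexity of $(a,b)\mapsto a^2/b$ therefore gives $\sum p_0^2/p_U\le e^{\Lambda/4}$.

By Markov's inequality, $p_0(\mathbf Y)\le e^\Lambda p_U(\mathbf Y)$ outside an event of probability at most $e^{-3\Lambda/4}$. The mass function of $\mathbf Y$ under $\mathbb Q$ is at least $\Pi(U)p_U$. Finally, $\mathbb P$ and $\mathbb Q$ give $\vartheta$ the same conditional law given $\mathbf Y$. ∎

We will use the condition

$$\Pi(I|\boldsymbol\beta-\boldsymbol\beta^0|^2\le9J)\ge e^{-C_0J\log m}. \tag{A.1}$$

Under (A.1), events of $\mathbb Q$-probability at most $e^{-(C_0+1)J\log m}$ have vanishing $\mathbb P$-probability.

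Let $c_0=\sigma(-\overline aB_\theta-B)/2$, and let $\mathcal Y$ be the event that every column mean of $\mathbf Y$ lies in $[c_0,1-c_0]$. Hoeffding's inequality gives $\mathbb P(\mathcal Y)\to1$.

Fix a large constant $B_1>B$, with $B_1\ge B_f$ if $B_f$ is finite. Whenever $|\beta_j|>B_1$, all success probabilities in column $j$ lie outside $[c_0,1-c_0]$, and

$$P_\vartheta(\text{mean of column }j\in[c_0,1-c_0])\le2^Ie^{-c_0I(|\beta_j|-\overline aB_\theta)}\le e^{-c_0I|\beta_j|/2}. \tag{A.2}$$

For a difficulty $b$, let $\bar b$ denote its projection onto $[-B_1,B_1]$.

**Lemma A.2.** *Under (A.1), with $\mathbb P$-probability tending to one,*

$$\|\bar{\boldsymbol\beta}-\boldsymbol\beta^0\|_{J,2}+\|\boldsymbol\beta-\boldsymbol\beta^0\|_{J,1}+I^{-1/2}|\boldsymbol\theta-\boldsymbol\theta^0|\le C\rho_{I,J}.$$

*The convergence is uniform over truths satisfying (A.1).*

*Proof.* Let $\mathbf P$ and $\mathbf P^0$ be the candidate and true matrices of success probabilities. The set of all such matrices has a Frobenius $1$-net $\mathcal M$ with $\log|\mathcal M|\le C(I+J)\log n$. To obtain one, clip difficulties at $\pm C\log n$ and discretize the parameters. Define

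$$\|\mathbf X\|_*=\max_{\mathbf M\ne\mathbf M'\in\mathcal M}\frac{|\langle\mathbf X,\mathbf M-\mathbf M'\rangle|}{|\mathbf M-\mathbf M'|}.$$

Hoeffding's inequality gives $P_\vartheta(\|\mathbf Y-\mathbf P\|_*>x)\le2|\mathcal M|^2e^{-2x^2}$. Take $x^2=C(I+J)\log n$. Apply the bound directly to $\mathbf P^0$, and through Lemma A.1 to $\mathbf P$. With probability tending to one,

$$|\mathbf P-\mathbf P^0|\le\|\mathbf P-\mathbf P^0\|_*+4\le2x+4 .$$

For every column $j$,

$$|\boldsymbol\theta-\boldsymbol\theta^0|^2+I(\bar\beta_j-\beta_j^0)^2\le C\sum_i(P_{ij}-P^0_{ij})^2 .$$

If $|\beta_j|>B_1$, this holds because each summand is at least $c_0^2$. Otherwise the logits are bounded, and by (B3) their squared distance is

$$I(\alpha_j-\alpha_j^0)^2+\alpha_j\alpha_j^0|\boldsymbol\theta-\boldsymbol\theta^0|^2+I(\beta_j-\beta_j^0)^2 .$$

Summing over $j$ bounds the first and third terms of the lemma. By (A.2) and Lemma A.1, $\|\boldsymbol\beta-\bar{\boldsymbol\beta}\|_{J,1}\le C(\log m)/I$ with probability tending to one. This bounds the second term. ∎

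### Contraction below the threshold

*Proof of Theorem 4.1(a).* Put $\Lambda=4n\varepsilon_n^2$. Since $\gamma<2\nu/D$, we have $\Lambda\le J^{1-\eta}$ for some $\eta>0$. The nugget satisfies $\|\mathbf u\|_{J,2}\le\varepsilon_n$ with prior probability at least $c\varepsilon_n$. Hence (T5) gives $\Pi(U)\ge e^{-\Lambda}$ in Lemma A.1. Condition (A.1) holds, and events of prior probability $O(e^{-3\Lambda})$ may be discarded.

Fix an integer $k>\nu$. The Gamma and half-normal tails let us assume $\max_dA_d^D\le C\Lambda$ and $\sigma_f\le J$. Gaussian concentration on each unit cube bounds all order-$k$ derivatives of $W$ on $[0,m]^D$ by $J$, except with probability $CJe^{-cJ^2}$. For $k$ large enough, the order-$k$ derivatives of $f$ are then at most

$$J^2(Cm^{1-\eta})^k\le m^{k-\nu}.$$

On every cube of side $k/m$, the function $f-f_0$ is therefore within $Cm^{-\nu}$ of a polynomial of degree less than $k$. Such a polynomial is determined by its values on a product grid of $k^D$ points. Cover $\mathcal S$ by grid-aligned cubes with bounded overlap. Equivalence of norms on this finite-dimensional space gives (2.1) for $p=1,2$.

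If there is a nugget, choose at least $cJ$ disjoint runs of $k+1$ consecutive items along the first axis. The $k$th differences of $\mathbf u/\sigma_u$ on these runs are independent normal variables with a fixed positive variance. Outside prior probability $e^{-cJ}$,

$$\|\mathbf u\|_{J,2}\le CJ^{-1}\sum_{\rm runs}|\Delta^k\mathbf u| .$$

At the items, $\mathbf u=(\boldsymbol\beta-\boldsymbol\beta^0)-(f-f_0)$, and $\Delta^k(f-f_0)=O(m^{-\nu})$. Thus $\|\mathbf u\|_{J,2}\le C(\rho_{I,J}+m^{-\nu})$ by Lemma A.2.

Since $m^{-\nu}\le I^{-1/2}\le\rho_{I,J}$, Lemma A.2 and (2.1) give the $L^1$ claim. If $B_f<\infty$, then $|f(\mathbf s_j)-\bar\beta_j|\le|u_j|$, which gives the $L^2$ claim. ∎

### From the IRT likelihood to a Gaussian calculation

Until the final subsection, the truth is $f_{\boldsymbol\epsilon}$ from (3.1). The law $\mathbb P$ now includes a uniform draw of $\boldsymbol\epsilon$, independent of $(\boldsymbol\theta^0,\boldsymbol\alpha^0)$. Note that $B/5\le f_{\boldsymbol\epsilon}\le B$.

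Let $\mathbf w_k=(w_{kj})_j$ be the values of $w_k$ on the grid. These vectors have disjoint supports and entries in $[-1,1]$. They satisfy $|\mathbf w_k|^2\ge cN$, and $N^2\asymp J$. Let item $1$ be the corner item at $\mathbf x=(1,\dots,1)$, where all of them vanish.

We use the responses to item 1 to separate difficulty from discrimination. On $\mathcal R=[\underline a,\overline a]\times[-B_1,B_1]$, consider the maps

$$\Phi_{\boldsymbol\theta,\mathbf p}(a,b)=\frac1I\sum_i\sigma(a\theta_i-b)\,(1,p_i)^\top,\qquad \mathbf p\in[0,1]^I .$$

Their derivatives of each fixed order are uniformly bounded. Write $\Phi_{\boldsymbol\theta}$ for the map with $p_i=Y_{i1}$.

Call a pair $(\Phi,\Phi')$ of these maps *aligned* if, for all $\xi,\xi',\zeta,\zeta'\in\mathcal R$,

$$|(\xi-\xi')-(\zeta-\zeta')|\le\tfrac14|\zeta-\zeta'|+C_1\{|\Phi(\xi)-\Phi'(\zeta)|+|\Phi(\xi')-\Phi'(\zeta')|\}. \tag{A.3}$$

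**Lemma A.3.** *Under (A.1), for a sufficiently large constant $C_1$, the pair $(\Phi_{\boldsymbol\theta},\Phi_{\boldsymbol\theta^0})$ is aligned with $\mathbb P$-probability tending to one.*

*Proof.* Let $p_i=P_{i1}^0$ and $\Phi^*=\Phi_{\boldsymbol\theta^0,\mathbf p}$. The average Jacobian of $\Phi^*$ along any segment is $I^{-1}\sum_ih_i(1,p_i)^\top(\theta_i^0,-1)$, with weights $c\le h_i\le1/4$. Its determinant is

$$\frac1{2I^2}\sum_{i,i'}h_ih_{i'}(\theta_i^0-\theta_{i'}^0)(p_i-p_{i'})\ge c .$$

The inequality holds because $p_i$ increases in $\theta^0_i$ with slope bounded below, and the abilities have empirical variance one.

Fix a small $\eta>0$. With probability tending to one, both $\Phi=\Phi_{\boldsymbol\theta}$ and $\Phi'=\Phi_{\boldsymbol\theta^0}$ are within $\eta$ of $\Phi^*$ in $C^1$. For $\Phi'$, use Chebyshev's inequality and equicontinuity. For $\Phi$, add Lemma A.2. All average Jacobians of both maps then have bounded inverses.

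Put $e=\Phi(\xi)-\Phi'(\zeta)$ and $e'=\Phi(\xi')-\Phi'(\zeta')$. Then $|\xi-\zeta|\le C(\eta+|e|)$ and $|\xi'-\zeta'|\le C(\eta+|e'|)$. Let $\mathbf G$ and $\mathbf G'$ be the average Jacobians of $\Phi$ on $[\xi',\xi]$ and of $\Phi'$ on $[\zeta',\zeta]$. They differ by at most $C(\eta+|e|+|e'|)$, and

$$(\xi-\xi')-(\zeta-\zeta')=\mathbf G^{-1}\{e-e'+(\mathbf G'-\mathbf G)(\zeta-\zeta')\}.$$

Since $\mathcal R$ is bounded, a small $\eta$ gives (A.3). ∎

Let $\tilde{\boldsymbol\beta}$ be $\boldsymbol\beta$ plus an independent $\mathcal N_J(\mathbf 0,I^{-1}\mathrm{Id})$ vector. For a small constant $c_1>0$, define

$$\mathcal G=\Big\{\mathbf b\in\mathbb R^J:\ \sum_k|\langle\mathbf b,\mathbf w_k\rangle|\ge c_1\delta J,\quad |\mathbf b|_1\ge c_1J\Big\}.$$

**Proposition A.4 (Likelihood reduction).** *Suppose that, for every $\boldsymbol\epsilon$, the probability in (A.1) is at least $p\ge e^{-C_0J\log m}$. Let $\mathcal E_{\boldsymbol\epsilon}$ be events determined by $f$, $\mathbf u$, and their hyperparameters. If each measure $\Pi(\mathcal E_{\boldsymbol\epsilon},\tilde{\boldsymbol\beta}\in\cdot)$ has Lebesgue density at most $I^{J/2}p'$ on $\mathcal G$, then*

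$$\mathbb P(\mathcal E_{\boldsymbol\epsilon})\le o(1)+e^{CJ}p'/p .$$

*Proof.* **Step 1: item statistics.** For $j\ge2$, let $T_j=I^{-1}\sum_iY_{ij}(1,Y_{i1})^\top$. Put

$$Z=\sum_{j\ge2}|T_j-\Phi_{\boldsymbol\theta}(\alpha_j,\bar\beta_j)|+|\boldsymbol\beta-\bar{\boldsymbol\beta}|_1 ,$$

and let $Z^0$ be the same quantity at the true parameter. For every $\vartheta$,

$$E_\vartheta\big[\mathbf 1_{\mathcal Y}\,e^{\sqrt I Z}\big]\le e^{CJ}. \tag{A.4}$$

To see this, condition on column 1 and use independence of the columns. A column with $|\beta_j|\le B_1$ contributes a bounded factor by Hoeffding's inequality. Any other column contributes at most $\exp\{\sqrt I(2+|\beta_j|)-c_0I|\beta_j|/2\}\le1$ by (A.2).

Markov's inequality and Lemma A.1 now give, with probability tending to one,

$$Z^0\le C_2JI^{-1/2},\qquad Z\le CJI^{-1/2}\log m=o(\delta J). \tag{A.5}$$

By (T4), the aligned pairs have a sup-norm $I^{-1/2}$-net $\mathcal N$ that consists of aligned pairs and satisfies $\log|\mathcal N|\le J^{o(1)}$.

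**Step 2: the posterior retains the wave.** Fix $\boldsymbol\alpha^0$ and $(\Phi,\Phi')\in\mathcal N$. Call a sign $\varsigma$ *hidden* in block $k$ if there are points $(a_j,b_j)\in\mathcal R$, indexed by the support of $\mathbf w_k$, such that

$$\sum_j\big|\Phi(a_j,b_j)-\Phi'\big(\alpha_j^0,\,g(\mathbf s_j)+\varsigma\delta w_{kj}\big)\big|\le c_2\delta N,\qquad \Big|\sum_jb_jw_{kj}\Big|\le c_2\delta N .$$

Suppose both signs were hidden, with second coordinates $b_j^+$ and $b_j^-$. Applying (A.3) with $\zeta-\zeta'=(0,2\delta w_{kj})$ would give

$$2c_2\delta N\ge\sum_j(b_j^+-b_j^-)w_{kj}\ge\tfrac32\delta|\mathbf w_k|^2-2C_1c_2\delta N .$$

This is impossible for small $c_2$. Each block therefore has at most one hidden sign.

Except with probability $e^{-N/8}$, the actual sign $\epsilon_k$ is not hidden in at least $N/4$ blocks. Since $\log|\mathcal N|=o(N)$, this holds simultaneously over $\mathcal N$ with probability tending to one.

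Take the pair in $\mathcal N$ that approximates $(\Phi_{\boldsymbol\theta},\Phi_{\boldsymbol\theta^0})$. By (A.5),

$$\sum_{j\ge2}|\Phi(\alpha_j,\bar\beta_j)-\Phi'(\alpha^0_j,\beta^0_j)|\le Z+Z^0+2JI^{-1/2}=o(\delta J).$$

The points $(\alpha_j,\bar\beta_j)$ thus meet the first condition for hiding in all but $o(N)$ blocks. Consequently $|\langle\bar{\boldsymbol\beta},\mathbf w_k\rangle|>c_2\delta N$ in at least $N/5$ blocks.

Also $|\boldsymbol\beta-\bar{\boldsymbol\beta}|_1=o(\delta J)$ by (A.5), and $|\boldsymbol\beta|_1\ge BJ/6$ by Lemma A.2. For small $c_1$, we conclude that $\mathbb P(\boldsymbol\beta/2\in\mathcal G)\to1$.

**Step 3: a volume bound.** Fix $\boldsymbol\epsilon$. Let $\mathcal V$ be the event that $\mathcal Y$ holds and some $(\Phi,\Phi')\in\mathcal N$ satisfies

$$\|\Phi-\Phi_{\boldsymbol\theta}\|_\infty\le I^{-1/2},\qquad \sum_{j\ge2}\min_{a\in[\underline a,\overline a]}|T_j-\Phi'(a,\beta_j^0)|\le(C_2+1)JI^{-1/2}.$$

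This event is determined by $(\vartheta,\mathbf Y)$. Lemma A.3 and (A.5) give $\mathbb P(\mathcal V)\to1$.

For each pair in $\mathcal N$, define $d_1(b)=|b-\bar b|$ and

$$d_j(b)=|b-\bar b|+\min_a|\Phi(\alpha_j,\bar b)-\Phi'(a,\beta^0_j)|,\qquad j\ge2 .$$

On $\mathcal V$, the relevant pair has $\sum_jd_j(\beta_j)\le Z+CJI^{-1/2}$. By (A.4),

$$P_\vartheta(\mathcal V)\le e^{CJ}\sum_{\mathcal N}\exp\Big\{-\sqrt I\sum_jd_j(\beta_j)\Big\}. \tag{A.6}$$

For $j\ge2$, apply (A.3) to $\xi=(\alpha_j,\bar b)$, $\xi'=(\alpha_j,\bar b')$, $\zeta=(a,\beta_j^0)$, and $\zeta'=(a',\beta_j^0)$, where $a$ and $a'$ attain the minima. The left side is $\{(a-a')^2+(\bar b-\bar b')^2\}^{1/2}$, which absorbs the term $|a-a'|/4$. Hence

$$|b-b'|\le C\{d_j(b)+d_j(b')\}.$$

The set $\{d_j\le r\}$ therefore has length at most $Cr$, and $\int e^{-\sqrt Id_j(b)}db\le CI^{-1/2}$. For $j=1$ the integral is at most $C$.

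Independently of $\vartheta$, the event $|\tilde{\boldsymbol\beta}-\boldsymbol\beta|_1\le2JI^{-1/2}$ has probability at least $1/2$. On it, $\boldsymbol\beta/2\in\mathcal G$ implies $\tilde{\boldsymbol\beta}\in\mathcal G$. The $d_j$ are uniformly Lipschitz, so replacing $\boldsymbol\beta$ by $\tilde{\boldsymbol\beta}$ in (A.6) costs a factor $e^{CJ}$.

Now integrate (A.6), holding the a priori independent pair $(\boldsymbol\theta,\boldsymbol\alpha)$ fixed. This gives

$$\mathbb Q(\mathcal E_{\boldsymbol\epsilon}\cap\mathcal V\cap\{\boldsymbol\beta/2\in\mathcal G\})\le e^{CJ}|\mathcal N|\,I^{J/2}p'\,I^{-(J-1)/2}\le e^{CJ}p'.$$

Lemma A.1 with $\Lambda=9J$ completes the proof. ∎

### Prior mass and the length scales

In grid units the correlation function is $\prod_dk_{t_d}(x_d)$, where

$$k_t(x)=e^{-\pi^2x^2/(4t)},\qquad \hat k_t(\omega)=2\sqrt{t/\pi}\;e^{-t\omega^2/\pi^2}.$$

The item correlation matrix is $\mathbf K=\mathbf K_{t_1}\otimes\dots\otimes\mathbf K_{t_D}$. The Toeplitz matrix $\mathbf K_t$ has symbol

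$$\phi_t(\omega)=\sum_{l\in\mathbb Z}\hat k_t(\omega+2\pi l)\asymp(1+t)^{1/2}e^{-t\omega^2/\pi^2},\qquad|\omega|\le\pi, \tag{A.7}$$

uniformly in $t>0$. For $t\ge1$, compare the sum with its central term. For $t\le1$, it is a Gaussian Riemann sum with bounded mesh. The determinant estimates below are of the classical type in Grenander and Szegő (1958).

Choose a reference value $v_*$ in one of three ways:

1. For fixed $\sigma_f$, take $v_*=\frac12\log\log m$.
2. For half-normal $\sigma_f$, take $v_*=0$.
3. For half-normal $\sigma_f$ and $B_f=\infty$, take $v_*=\mu\log J$ with a fixed $\mu\in(0,1)$.

Define

$$R=\frac{V+v_*}{L+v_*},\qquad t_*=\frac{L+v_*}{q^2},\qquad r_*=q\sqrt R,\qquad H_*=\tfrac23r_*(V+v_*).$$

Because $\lambda<\gamma$, we have $1+c\le R\le C$, with constants independent of $q$. Fix $q$ small enough that $r_*<1$ and $H_*\le(V-L)/2$. Then $H_*=\int_0^1(V+v_*-t_*r^2)_+dr$.

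**Lemma A.5 (Prior mass).** *For every $\boldsymbol\epsilon$,*

$$\Pi(I|\boldsymbol\beta-\boldsymbol\beta^0|^2\le9J)\ge\exp(-JH_*/2-CJ).$$

*In particular, (A.1) holds.*

*Proof.* Restrict to $t_1\in[t_*,t_*+1]$, to $t_d\in[1,2]$ for $d\ge2$, and to $\sigma_u\le I^{-1/2}$. If $\sigma_f$ is random, also require $\sigma_f^2\sqrt{t_*}e^{-v_*}\in[1,2]$. Each $A_d^D$ then ranges over a subinterval of $[1,CJ]$ of length at least one. These restrictions have raw prior probability at least $e^{-CJ}$. They imply $v=v_*+O(1)$ and $z=O(1)$. Condition on such hyperparameters.

*Approximation.* On $[0,m]^D$, write the truth as $E_0+\delta E_1\cos\langle\boldsymbol\omega_*,\cdot\rangle$. Using a fixed smooth cutoff of $g$, take both envelopes bounded by $C$ and supported in $[-m,2m]^D$. Their derivatives of order $l$ are $O(m^{-l/2})$.

Multiply their Fourier transforms by $b(m^{1/4}\boldsymbol\omega)$. Here $b$ is smooth, even, valued in $[0,1]$, equal to one near zero, and supported in the unit ball. The associated convolution kernel has vanishing moments. By Taylor's theorem, each envelope changes uniformly by $O(m^{-l/4})$ for every $l$. The resulting approximation $h$ is therefore within $I^{-1/2}$ of the truth.

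The spectrum of $h$ lies within $m^{-1/4}$ of $\mathbf 0$ and $\pm\boldsymbol\omega_*$. Since $1\le t_d\le C\log m$, Plancherel's identity gives

$$\|h\|_{\mathbb H}^2\le\frac1{(2\pi)^D}\int\frac{|\hat h(\boldsymbol\omega)|^2}{\sigma_f^2\prod_d\hat k_{t_d}(\omega_d)}\,d\boldsymbol\omega\le CJ(e^{-v}+e^z)\le CJ .$$

*The centered ball.* Bounding each coordinate in an eigenbasis of $\mathbf K$ gives

$$\Pr(\|f\|_{J,2}\le I^{-1/2})\ge c^J\det(\mathrm{Id}+I\sigma_f^2\mathbf K)^{-1/2}.$$

Here $\mathbf K\preceq C\,\mathbf K_{t_1}\otimes\mathrm{Id}$. Periodize $k_{t_1}$ with period $m'=m+\lceil\sqrt m\rceil$. The resulting circulant matrix has eigenvalues $\phi_{t_1}(2\pi l/m')$. Its leading $m\times m$ block differs from $\mathbf K_{t_1}$ by less than any power of $1/m$. Eigenvalue interlacing and (A.7) give

$$\frac1J\log\det(\mathrm{Id}+I\sigma_f^2\mathbf K)\le C+\frac1m\sum_{l=1}^{m'}\log\{1+I\sigma_f^2\phi_{t_1}(2\pi l/m')\}\le H_*+C .$$

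The last step compares a Riemann sum of $(V+v_*-t_*r^2)_+$ with its integral.

*The remaining constraints.* If $B_f<\infty$, then $\sigma_f\le C$ and all $t_d\ge1$. On each of the $J$ unit cells, $|f|\le(B_f-B)/2$ with probability at least $c$. By (T1), adding these constraints to the centered ball costs a factor $e^{-CJ}$.

Shifting by $h$ costs another factor $e^{-CJ}$ by (T2), as does requiring $\max_j|u_j|\le I^{-1/2}$. On the resulting event, $\|f\|_\infty\le B_f$ and $\|\boldsymbol\beta-\boldsymbol\beta^0\|_{J,2}\le3I^{-1/2}$. ∎

Given the hyperparameters, the raw law of $\tilde{\boldsymbol\beta}$ is centered normal with covariance

$$\boldsymbol\Sigma=\sigma_f^2\mathbf K+(\sigma_u^2+I^{-1})\mathrm{Id}.$$

Its density on $\mathcal G$ is at most $I^{J/2}e^{-J\Gamma/2}$, where

$$\Gamma=\frac1J\log\det(I\boldsymbol\Sigma)+\frac1J\inf_{\mathbf b\in\mathcal G}\mathbf b^\top\boldsymbol\Sigma^{-1}\mathbf b .$$

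Both terms are nonnegative. Apply Proposition A.4 and Lemma A.5 to the event $\{\Gamma>H_*+C_3\}$, and apply Lemma A.1 to $\{\sigma_f>J\}$. For a large constant $C_3$, we obtain

$$\mathbb P(\Gamma\le H_*+C_3,\ \sigma_f\le J)\to1 . \tag{A.8}$$

**Lemma A.6 (Cost of the hyperparameters).** *On the event in (A.8),*

$$\Gamma\ge H_*-C+\frac{r_*}3\big\{(R-1)y+(3-R)(v-v_*)+|z|\big\}+ce^{-v}. \tag{A.9}$$

*Proof.* *The determinant.* Each eigenvalue of a Toeplitz matrix is an average of its symbol, weighted by the squared modulus of the eigenvector's Fourier transform. These weights sum to $J$ at every frequency. Jensen's inequality and (A.7) therefore give

$$J^{-1}\log\det(I\boldsymbol\Sigma)\ge H(\mathbf t,v)-C .$$

Restrict the integral defining $H$ to $r_1\le r_*$ and drop the positive part. Using $t_1r_*^2=R(z+v+L-y)$, we find

$$H(\mathbf t,v)\ge r_*\Big(V+v-\frac{t_1r_*^2+y}3\Big)=H_*+\frac{r_*}3\big\{(R-1)y+(3-R)(v-v_*)-Rz\big\}. \tag{A.10}$$

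*The quadratic form.* For $\mathbf b\in\mathcal G$, choose signs so that $\mathbf w=\sum_k\pm\mathbf w_k$ satisfies $\langle\mathbf b,\mathbf w\rangle\ge c_1\delta J$. The envelope of $\mathbf w$ has order-$l$ derivatives $O(m^{-l/2})$, uniformly in the signs.

Repeated summation by parts shows that the Fourier transform of $\mathbf w$ is smaller than any power of $1/m$ outside the $m^{-1/4}$-neighborhoods of $\pm\boldsymbol\omega_*$, modulo $2\pi$. The symbol of $\mathbf K$ has mean one. Inside those neighborhoods it is at most

$$C\prod_d(1+t_d)^{1/2}\exp\{-(1-Cm^{-1/4})(q^2t_1+y)\}.$$

If $q^2t_1+y\le m^{1/4}$, the correction $Cm^{-1/4}$ changes only the constant. Otherwise the display is smaller than any power of $1/m$. Since $|\mathbf w|^2\le J$ and $\sigma_f\le J$,

$$\mathbf w^\top\boldsymbol\Sigma\mathbf w\le CJ(\delta^2e^{-z}+\sigma_u^2+I^{-1}).$$

We must have $\sigma_u^2+I^{-1}\le\delta^2/\log^2m$. Otherwise the determinant alone would give $\Gamma\ge V-L-2\log\log m>H_*+C_3$.

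The largest eigenvalue of $\boldsymbol\Sigma$ is at most $Ce^v+\sigma_u^2+I^{-1}$, and $|\mathbf b|^2\ge c_1^2J$. Hence

$$\frac{\mathbf b^\top\boldsymbol\Sigma^{-1}\mathbf b}J\ge\frac1J\max\Big\{\frac{\langle\mathbf b,\mathbf w\rangle^2}{\mathbf w^\top\boldsymbol\Sigma\mathbf w},\ \frac{|\mathbf b|^2}{\|\boldsymbol\Sigma\|_{\rm op}}\Big\}\ge c\min\{e^z+e^{-v},\ \log^2m\}.$$

Because $\Gamma=O(\log m)$, the minimum is its first argument. Add this bound to (A.10), and use $ce^z-r_*Rz/3\ge r_*|z|/3-C$. ∎

### The surface between the items

In this subsection, probabilities refer to the raw GP with fixed hyperparameters. Let $\mathcal F$ be generated by the restriction of $f$ to the hyperplanes $x_D\in\{1,\dots,m\}$. These hyperplanes contain every item.

The product covariance implies that $E(f\mid\mathcal F)$ is obtained by one-dimensional kernel interpolation in $x_D$. The residual covariance is $\sigma_f^2\prod_{d<D}k_{t_d}$ times the one-dimensional conditional covariance in $x_D$.

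**Lemma A.7 (Conditional spread).** *Suppose $\max_dt_d\le m$. There is an integer $N'\ge cJ/\prod_{d<D}(1+t_d)^{1/2}$ such that, for every continuous $F$ and every $\kappa>0$,*

$$\Pr(\|f-F\|_{L^1(\mathcal S)}\le\kappa\mid\mathcal F)\le2\big(Ce^{32t_D}\kappa/\sigma_f\big)^{N'}.$$

*Proof.* Apply (T3) with separation $\min(\Delta,\sqrt t)$. It shows that the matrix of $k_t$ on $\Delta$-separated points has least eigenvalue at least $ce^{-4t/\Delta^2}$.

Put $\Delta_d=\lceil\sqrt{t_d}\rceil$ for $d<D$ and $\Delta_D=1$. Consider the $N'=\prod_d\lfloor m/\Delta_d\rfloor$ points

$$\mathbf x_0+(l_1\Delta_1,\dots,l_D\Delta_D),\qquad 0\le l_d<\lfloor m/\Delta_d\rfloor,$$

with shift $\mathbf x_0\in\prod_{d<D}[0,\Delta_d]\times[1/4,3/4]$. Their last coordinates, together with the integers, form a $1/4$-separated set. A Schur complement inherits a lower eigenvalue bound. The conditional covariance of $f$ at these points is therefore at least $c\sigma_f^2e^{-64t_D}\mathrm{Id}$.

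If $\|f-F\|_{L^1}\le\kappa$, the sum of $|f-F|$ over these points is at most $CN'\kappa$ for at least half of the shifts. An $\ell^1$ ball of that radius in $\mathbb R^{N'}$ has volume at most $(2eC\kappa)^{N'}$. Bound the Gaussian density by its maximum, and average over shifts. ∎

The next lemma is a probabilistic form of the saturation error of Gaussian approximation at a width proportional to the grid spacing (Maz'ya & Schmidt, 1996).

**Lemma A.8 (A nearly unobserved functional).** *Suppose $t_D\le C$. Put*

$$\psi(x)=\cos(2\pi x)-e^{-4t_D},\qquad X=\int_{\mathcal S}\psi(ms_D)f(\mathbf s)\,d\mathbf s .$$

*Then $\operatorname{Var}X\le Ce^vm^{1-D}$ and $\operatorname{Var}E(X\mid\mathcal F)\le Ce^v/(Jm)$.*

*Proof.* Average $f$ over its first $D-1$ coordinates. The result has covariance $s^2k_{t_D}$, where

$$s^2\le\sigma_f^2\prod_{d<D}\{\hat k_{t_d}(0)/m\}\le Ce^vm^{1-D}.$$

Since $|\psi|\le2$, the first claim follows.

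For every integer $l$,

$$\int_{\mathbb R}\psi(x)k_{t_D}(x-l)\,dx=\hat k_{t_D}(2\pi)-e^{-4t_D}\hat k_{t_D}(0)=0 .$$

The numbers $a_l=\int_0^m\psi(x)k_{t_D}(x-l)dx$, $1\le l\le m$, are thus bounded by Gaussian tails outside $[0,m]$, so $|\mathbf a|\le C$. By (A.7), $\mathbf K_{t_D}\succeq c\,\mathrm{Id}$. Hence

$$\operatorname{Var}E(X\mid\mathcal F)=s^2m^{-2}\mathbf a^\top\mathbf K_{t_D}^{-1}\mathbf a\le Ce^v/(Jm).\qquad ∎$$

If $B_f=\infty$, the residual $f-E(f\mid\mathcal F)$ is independent of the data given the hyperparameters and $\mathcal F$. Its conditional law is then the same under the posterior as under the prior.

### Failure above the threshold

We first prove the conclusions for the truths $f_{\boldsymbol\epsilon}$. In both theorems, the item-level bound follows from Lemmas A.2 and A.5.

*Proof of Theorem 4.1(b) for $f_{\boldsymbol\epsilon}$.* Choose $\max(2\nu/D,\gamma/3)<\lambda<\gamma$, and take $v_*$ as in case 1 or 2. Then $R\to\gamma/\lambda\in(1,3)$. We claim that (A.9) implies

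$$\Gamma\ge H_*-C+c(y+|z|+|v-v_*|). \tag{A.11}$$

Only the negative part of $v-v_*$ needs attention. In case 2, the term $ce^{-v}$ absorbs it.

In case 1, $v\ge\frac12\log(1+t_1)-C$. If $y+|z|\le L/2$, then (3.2) gives $t_1\ge c\log m$, so $v\ge v_*-C$. Otherwise $v_*-v\le v_*+C\le C\log(2+y+|z|)$. Either way, the terms linear in $y$ and $|z|$ absorb the negative part, up to a constant. This proves (A.11).

By (A.8) and (A.11), with probability tending to one the hyperparameters lie in a set $\mathcal A$ on which

$$\Gamma\ge H_*-C,\qquad y\le C,\qquad t_1\le C\log m,\qquad e^v\le C\sqrt{\log m},\qquad \sigma_f\ge c(\log m)^{-1/4}.$$

In particular, $\ell_d\le C/m$ for $d\ge2$.

*Unbounded prior.* By Lemma A.8, the event that $\mathcal A$ holds and $|E(X\mid\mathcal F)|>m^{-1/4}$ has prior probability at most $2\exp(-cJ\sqrt m/\log m)$. Lemma A.1 discards it. On $\mathcal A$, the residual $X-E(X\mid\mathcal F)$ keeps its prior conditional law, whose variance tends to zero. Thus $X\to0$ in $\mathbb P$-probability.

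For the truth, the Riemann–Lebesgue lemma and $\delta\to0$ give

$$\int_{\mathcal S}\psi(ms_D)f_{\boldsymbol\epsilon}(\mathbf s)\,d\mathbf s\le o(1)-e^{-4t_D}B/5\le-c .$$

Since $|\psi|\le2$, we have $\|f-f_{\boldsymbol\epsilon}\|_{L^1}\ge c/4$ with probability tending to one.

*Bounded prior.* Let

$$\mathcal E_{\boldsymbol\epsilon}=\mathcal A\cap\{\|f-f_{\boldsymbol\epsilon}\|_{L^1}\le e^{-M\sqrt{\log J}}\}.$$

On $\mathcal A$, Lemma A.7 has $N'\ge cJ/\sqrt{\log m}$. For $M\ge1$, it bounds the raw conditional probability of $\mathcal E_{\boldsymbol\epsilon}$ by $e^{-cMJ}$.

The vector $\tilde{\boldsymbol\beta}$ is a function of $\mathcal F$ and independent noise, so the same bound holds given $\tilde{\boldsymbol\beta}$ and the hyperparameters. Proposition A.4 applies with

$$p'=\exp(-JH_*/2+CJ-cMJ).$$

By Lemma A.5, $\mathbb P(\mathcal E_{\boldsymbol\epsilon})\to0$ for large $M$. ∎

*Proof of Theorem 4.2 for $f_{\boldsymbol\epsilon}$.* Use case 3, with

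$$2\tau<\mu<\min\{1,(\gamma-6\nu/D)/2\}.$$

The limit of $R$ is $(\gamma+\mu)/(\lambda+\mu)$, which exceeds $3$ at $\lambda=2\nu/D$. Choose $\lambda\in(2\nu/D,\gamma)$ so that this limit is $3+\eta$ with $0<\eta<1/128$.

On the event in (A.8), Lemma A.6 gives $(R-1)y+|z|\le(R-3)(v-v_*)+C$. Hence

$$v\ge v_*-C,\qquad y+|z|\le2\eta(v-v_*)+C .$$

By (3.2), every $t_d$ is at most $C(v+\log m)$, while $v\le2\log J+\frac12\sum_d\log(1+t_d)$. It follows that $v$ and all $t_d$ are $O(\log m)$. Therefore

$$\log(\sigma_fe^{-32t_D})\ge\frac{v_*}2+\Big(\frac12-64\eta\Big)(v-v_*)-C\log\log m\ge\frac\mu2\log J-C\log\log m .$$

Since $B_f=\infty$, Lemma A.7 applies under the posterior. Taking $\kappa=2J^\tau$ gives $\mathbb P(\|f-f_{\boldsymbol\epsilon}\|_{L^1}\le2J^\tau)\to0$. ∎

### Passage to a single surface

We finish both theorems with a gliding-hump argument. The constants in the conclusions above do not depend on the base surface. Averaging over the signs shows that, for each base surface, some deterministic sequence of signs satisfies those conclusions with probability tending to one.

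Start from $g_0\equiv B/2$ and $n_0=1$. Given $g_{l-1}$, choose a grid size $m_l$, with corresponding sample size $n_l>n_{l-1}$, and choose signs. Let $g_l$ be the surface (3.1) with base $g_{l-1}$. For $m_l$ large enough, we can arrange that:

1. under the truth $g_l$ at grid size $m_l$, the conclusions hold with probability at least $1-1/l$;
2. the Hölder norm of $g_l-g_{l-1}$ is at most $2^{-l}\min(B/4,\,n_{l-1}^{-2})$.

Each $g_l$ is again a base surface. The limit $f_0$ lies in $\mathcal C^\nu(\mathcal S;B)$ and satisfies $\|f_0-g_l\|_\infty\le n_l^{-2}$.

At grid size $m_l$, the laws of the data under $f_0$ and $g_l$ differ by at most $n_l^{-1}$ in total variation. The distance $n_l^{-2}$ is negligible beside every error bound in the two theorems. After adjusting $M$ and $\kappa$, the conclusions therefore hold for $f_0$ along $(m_l)$. This completes the proofs of Theorems 4.1(b) and 4.2. ∎
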